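# Free-support Resampling for Noise-free Dynamics: Long-time Consistency under Pesin's Entropy Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample impoverishment is most severe when the latent dynamics are deterministic, because copies of a particle never separate. We show that creating new particles can remove this obstruction over an infinite time horizon. The signal is a stationary orbit of a $C^2$ map on a compact convex set, observed in Gaussian noise. The algorithm follows any resampler whose one-step error vanishes by a small jitter and rare random restarts. Suppose that the invariant measure satisfies Pesin's entropy formula, that the system is observable, and that the jitter decreases slowly enough with the particle size $m$. Then the expected Wasserstein distance to the exact filter tends to zero, uniformly over all times $t\ge m^{1/4}$. We assume no hyperbolicity, mixing, or filter stability. The proof bounds the long-run forecasting cost of a vanishing jitter by the sum of the positive Lyapunov exponents minus the entropy, and an example shows that this bound cannot be lowered. For the stationary Lorenz-63 system with no process noise and all coordinates observed, every posterior moment converges at a polynomial rate in $m$, uniformly over the same times.

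## 1 Introduction

A particle filter repeatedly exchanges a weighted sample for an equally weighted one. Classical schemes copy some particles and delete others, relying on the next random transition to pull the copies apart. If the transition is deterministic, the resampling step is the only possible source of diversity. This article asks when that source keeps the particles close to the Bayesian filter indefinitely.

### 1.1 Background and problem formulation

Li, Meng and Liu (2026) address impoverishment through Wasserstein-Dirichlet resampling (WDR), which places particles at new locations. They bound the error of one resampling step and leave the error of the complete filter open. Their Lorenz-63 experiment adds Gaussian process noise to the differential equation.

We study the filter when there is no process noise. A one-step bound is then insufficient. Multinomial resampling has one-step error $O(m^{-1/2})$, yet it eventually leaves a single orbit, whatever the value of $m$.

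Moving the particles creates a second difficulty. A chaotic map magnifies a displacement of size $\beta$ to order one in $O(\log(1/\beta))$ steps, and a fresh displacement is added at every step. It is therefore unclear whether arbitrarily small moves leave the long-run posterior intact.

### 1.2 Related work

Earlier results fall into three groups.

The first concerns particle approximations. Jitter goes back to Gordon, Salmond and Smith (1993), and injecting random particles is common in robotics (Thrun, Burgard and Fox, 2005). The time-uniform bounds of Del Moral and Guionnet (2001) require a mixing transition kernel, as do those of Le Gland and Oudjane (2004), which cover jittered filters. Van Handel (2009b) obtains time-average consistency for signals that are ergodic in total variation. A deterministic chaotic signal has neither property. Recent work treats bootstrap filters on noncompact spaces (Del Moral and Gerber, 2026) and transport filters over a finite horizon (Jorgensen et al., 2026).

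The second group studies the exact filter of a deterministic signal. Stability is known for expanding maps (Bröcker and Del Magno, 2017) and uniformly hyperbolic maps (Oljača, Kuna and Bröcker, 2021). Van Handel (2009a) derives stability from observability. Sanz-Alonso and Stuart (2015) show that the filter concentrates near the signal when the observation noise is small, for systems that include Lorenz-63. These results do not give a particle approximation of the posterior.

The third group belongs to smooth ergodic theory. The sum of the positive Lyapunov exponents minus the entropy is a large-deviation rate for hyperbolic systems (Young, 1990; Kifer, 1990). Cowieson and Young (2005) relate its vanishing to zero-noise limits of invariant measures. That picture guides our argument, although we do not need the invariant measures of the perturbed dynamics to converge.

### 1.3 Contributions

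Our main idea is to compare the laws of the observations under the exact and jittered models. Steering the jittered dynamics along a given orbit costs the sum of the positive Lyapunov exponents per step. Averaging over orbits returns the entropy. Pesin's formula says that these two quantities cancel.

First, we turn this comparison into a non-asymptotic forecasting bound, valid for every invariant measure of a $C^2$ map in the setting of Section 2 (Theorem 1). One ingredient is a bound on the entropy that is invisible at a finite resolution (Lemma 2).

Second, under Pesin's formula and observability, we prove that jittered resampling approximates the exact filter uniformly after a burn-in (Theorem 2). The algorithm starts from arbitrary points and never uses the invariant measure. For WDR followed by jitter, this carries the one-step bound of Li, Meng and Liu through the whole recursion. To our knowledge, it is the first long-time consistency theorem for a jittered particle filter with noise-free chaotic dynamics.

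Third, we obtain a polynomial rate for posterior moments under a linear shadowing condition, and we verify that condition for the Lorenz attractor (Theorem 3).

Section 2 gives the setting and Section 3 the algorithm. Section 4 states the general results, Section 5 treats Lorenz-63, and Section 6 discusses what remains open. All proofs are in Section S1.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathsf n_s$ for the density of $\mathcal N(0,s^2I)$. The symbols $W_1$, $\mathrm{TV}$, $\mathrm{KL}$ and $I(\cdot\,;\cdot)$ denote Wasserstein distance, total variation, relative entropy and mutual information. Constants $c,C>0$ may depend on the model. They never depend on time, the particle size, the bandwidth or the initial particles.

### 2.1 Filtering without process noise

Let $K\subset\mathbb R^d$ be compact and convex. Let $F:\mathbb R^d\to\mathbb R^d$ be $C^2$ with $F(K)\subset\operatorname{int}K$. After a cutoff outside $K$, we may assume that its first two derivatives are bounded. Let $\mu$ be an $F$-invariant probability measure on $K$, let $H:K\to\mathbb R^{d_y}$ be Lipschitz, and let $\sigma>0$. The model is

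$$
X_0\sim\mu,\qquad X_t=F(X_{t-1}),\qquad Y_t=H(X_t)+\sigma N_t,\qquad t\ge1, \tag{1}
$$

where the $N_t$ are standard Gaussian vectors, independent of each other and of $X_0$.

The filter $\pi_t$ is the law of $X_t$ given $Y_{1:t}$, and the predictor $\eta_t$ is its law given $Y_{1:t-1}$. The likelihood is $g_t(x)=\mathsf n_\sigma(Y_t-H(x))$.

We call the model *observable* if, for $\mu$-almost every $x$, no other point $x'\in K$ satisfies $H(F^kx')=H(F^kx)$ for all $k\ge0$. This holds, in particular, if $H$ is injective.

### 2.2 Entropy and Lyapunov exponents

Let $h(\mu)$ be the Kolmogorov–Sinai entropy of $(F,\mu)$. With $s_i$ denoting singular values, the mean sum of the positive Lyapunov exponents is

$$
\lambda^+(\mu)=\lim_{k\to\infty}\frac1k\int\sum_{i=1}^d\log^+s_i\big(DF^k(x)\big)\,\mu(\mathrm dx).
$$

Ruelle (1978) proved that $h(\mu)\le\lambda^+(\mu)$. *Pesin's formula* is the equality

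$$
h(\mu)=\lambda^+(\mu). \tag{2}
$$

It holds whenever there is no positive exponent, as for static parameters. For $C^2$ diffeomorphisms it holds for absolutely continuous invariant measures (Pesin, 1977), and it characterizes the Sinai–Ruelle–Bowen (SRB) measures (Ledrappier and Young, 1985). These include the measures on Hénon attractors constructed by Benedicks and Young (1993).

Our bounds involve a regularized form of $\lambda^+(\mu)$. Put $A_t=DF(X_t)$, and define $D:(\mathbb R^d)^T\to(\mathbb R^d)^{T+1}$ by

$$
(Dv)_t=v_t-A_{t-1}v_{t-1},\qquad 0\le t\le T,\qquad v_{-1}=v_T=0 .
$$

For $\varepsilon\ge0$, let

$$
\Omega_T=D^\top D,\qquad \Lambda_T(\varepsilon)=\frac1{2T}\,\mathbb E\log\det(\Omega_T+\varepsilon I),\qquad \omega(\varepsilon)=\lim_{T\to\infty}\Lambda_T(\varepsilon)-\lambda^+(\mu). \tag{3}
$$

Lemma 1 shows that the limit exists and that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

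## 3 Method

Let $\mathcal R_m$ map a finitely supported probability measure $\nu$ on $K$ to a random equal-weight measure $\nu_m$ on $m$ points of $K$. We require only that, for a sequence $e_m\ge m^{-1/2}$ tending to zero,

$$
\mathbb E|\nu_m(\varphi)-\nu(\varphi)|\le e_m\qquad\text{for all }\nu\text{ and all 1-Lipschitz }\varphi. \tag{4}
$$

Multinomial, residual and stratified resampling satisfy (4) with $e_m=O(m^{-1/2})$. By Theorem 1 of Li, Meng and Liu (2026), WDR satisfies it with $e_m=O(m^{-1/\max(d,3)})$ for every concentration parameter, provided that its transport problem is solved to global optimality.

Fix a bandwidth $0<\beta\le1/2$ and put

$$
j(x,z)=(1-\beta)\,\mathsf n_\beta(z-x)+\beta\,\mathsf n_1(z).
$$

Let $\Pi$ be the nearest-point projection onto $K$. The jitter kernel $J(x,\cdot)$ is the law of $\Pi(Z)$ when $Z$ has density $j(x,\cdot)$. A particle is thus usually displaced by about $\beta$, and it is restarted with probability $\beta$.

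**Algorithm 1** (particle filter with jittered resampling). Start from any fixed, finitely supported probability measure $\hat\pi_0$ on $K$. For $t\ge1$:

1. **Resampling.** Draw $\tilde x^1,\dots,\tilde x^m$ from $\mathcal R_m(\hat\pi_{t-1})$. Then draw $z^i\sim J(\tilde x^i,\cdot)$ independently.
2. **Propagation.** Set $x^i=F(z^i)$.
3. **Weighting.** Set $\hat\pi_t=\sum_ig_t(x^i)\delta_{x^i}\big/\sum_ig_t(x^i)$.

Each step uses $m$ evaluations of $F$ and no derivatives. The infinite-particle version of the algorithm is

$$
\pi^\beta_0=\hat\pi_0,\qquad \eta^\beta_t=F_\#(\pi^\beta_{t-1}J),\qquad \pi^\beta_t(\mathrm dx)\propto g_t(x)\,\eta^\beta_t(\mathrm dx).
$$

**Remark 1.** The data always come from the noise-free model (1). Hence $\pi_t^\beta$ is a misspecified filter, and the main task is to compare it with $\pi_t$.

## 4 Theoretical results

### 4.1 Statistical properties

We begin with two facts about the dynamics. Neither requires (2).

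**Lemma 1.** *The limit in (3) exists, and $\omega(\varepsilon)\downarrow\omega(0)=0$ as $\varepsilon\downarrow0$. For $0<\varepsilon\le1$ and $T\ge1$,*

$$
\omega(\varepsilon)\ge c\varepsilon,\qquad \Lambda_T(\varepsilon)\le\lambda^+(\mu)+\omega(\varepsilon)+\frac{C\log(2/\varepsilon)}T .
$$

**Lemma 2.** *Let $X=X_{0:T-1}$, and let $\xi$ be an independent standard Gaussian vector in $(\mathbb R^d)^T$. For $0<r\le1$ and $T\ge1$,*

$$
\frac1T\,I(X;X+r\xi)\ge h(\mu)-C\omega(r).
$$

The same function $\omega$ therefore controls the regularization error in the exponents and the entropy hidden below resolution $r$.

The particle error at a fixed bandwidth follows from the method of Del Moral and Guionnet (2001). We record its dependence on $\beta$.

**Lemma 3.** *Under (4), every bounded measurable $\varphi$ satisfies*

$$
\sup_{t\ge1}\mathbb E|\hat\pi_t(\varphi)-\pi_t^\beta(\varphi)|\le C\|\varphi\|_\infty\,\beta^{-2d-3}e_m .
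$$

Let $p_t(y)=\int\mathsf n_\sigma(y-H(x))\,\eta_t(\mathrm dx)$ be the exact forecast density of $Y_t$, and define $q_t$ in the same way from $\eta^\beta_t$. The *forecast regret* is

$$
R_t=\mathbb E\,\mathrm{KL}(p_t\,\|\,q_t).
$$

**Theorem 1.** *For every model of the form (1), every $0<\beta\le1/2$ and every $T\ge1$,*

$$
\frac1T\sum_{t=1}^TR_t\le\lambda^+(\mu)-h(\mu)+C\omega(\sqrt\beta)+\frac{C\log(1/\beta)}T. \tag{5}
$$

*Moreover, $R_t$ converges as $t\to\infty$, and*

$$
\sup_{t\ge\beta^{-d-2}}R_t\le\lambda^+(\mu)-h(\mu)+C\omega(\sqrt\beta). \tag{6}
$$

As $\beta\to0$, only the defect in Pesin's formula survives in (6). When that defect is zero, we can pass from forecasts to posteriors.

**Theorem 2.** *Assume (2) and (4). Run Algorithm 1 with bandwidths $\beta_m\to0$ satisfying $e_m\le\beta_m^{2d+4}$.*

*(a) For every polynomial $\varphi$ of degree $\ell$ on $\mathbb R^{d_y}$,*

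$$
\sup_{t\ge m^{1/4}}\mathbb E\big|\hat\pi_t(\varphi\circ H)-\pi_t(\varphi\circ H)\big|\le C_\varphi\,\omega(\sqrt{\beta_m})^{1/(4\ell+4)} .
$$

*(b) If the model is observable, then*

$$
\lim_{m\to\infty}\ \sup_{t\ge m^{1/4}}\mathbb E\,W_1(\hat\pi_t,\pi_t)=0 .
$$

*Both statements remain true with $\sup_{t\ge m^{1/4}}$ replaced by $\sup_{T\ge1/\beta_m}T^{-1}\sum_{t=1}^T$.*

The observation noise is fixed and arbitrary, so the theorem concerns the posterior uncertainty as well as its location. Some burn-in is unavoidable because $\hat\pi_0$ is arbitrary.

The signal need not start in equilibrium.

**Corollary 1.** *Keep the assumptions of Theorem 2(b), but generate the data from $X_0\sim\nu$, where $\nu$ is a probability measure on $K$. Suppose that for every Borel set $G$ with $\mu(G)=1$, $\nu$-almost every $x$ admits an $x'\in G$ with $\sum_t\|F^tx-F^tx'\|^2<\infty$. Then the exact filter $\pi^\nu_t$ for the prior $\nu$ satisfies*

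$$
\lim_{m\to\infty}\limsup_{t\to\infty}\mathbb E_\nu W_1(\hat\pi_t,\pi^\nu_t)=0 .
$$

The condition holds for every $\nu\ll\mu$. By absolute continuity of the stable foliation, it also holds when $\mu$ is the SRB measure of a uniformly hyperbolic attractor and $\nu$ has a density on its basin.

### 4.2 Convergence rate

A polynomial rate follows if the linearized dynamics can usually absorb a perturbation with polynomial amplification. Conditions of this kind are used in finite-time shadowing (Chow and Palmer, 1992).

**Proposition 1.** *Suppose that there is $k\ge1$ with the following property. For every $L\ge2$, with probability at least $1-C/L$, the equations*

$$
v_t-A_{t-1}v_{t-1}=w_t,\qquad 1\le t<L, \tag{7}
$$

*have for every $w$ a solution with $\|v\|\le L^k\|w\|$. Then $\omega(\varepsilon)\le C\varepsilon^{1/(2k+1)}$ for $0<\varepsilon\le1$.*

The hypothesis holds on a uniformly hyperbolic set: one solves the stable component forward and the unstable component backward.

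### 4.3 Necessity of the assumptions

Observability cannot be omitted from Theorem 2(b). If $H$ is constant and $F$ has two attracting fixed points, the two point masses produce the same data. The next result shows that neither the jitter nor (2) can be omitted.

**Proposition 2.** *(a) Suppose that $h(\mu)>0$, and run Algorithm 1 with multinomial resampling and no jitter. There is $c>0$ such that $\liminf_t\mathbb E\,W_1(\hat\pi_t,\pi_t)\ge c$ for every $m$.*

*(b) For every $\lambda>0$ there is an observable one-dimensional system with $\lambda^+(\mu)-h(\mu)=\lambda$ such that, for all sufficiently small $\sigma$,*

$$
\lim_{t\to\infty}R_t\ge\lambda-2\sigma-C_\lambda\beta .
$$

*For these $\sigma$, the conclusion of Theorem 2(b) fails.*

In particular, the coefficient of $\lambda^+(\mu)-h(\mu)$ in Theorem 1 cannot be reduced.

## 5 The Lorenz-63 system

Consider

$$
\dot x_1=10(x_2-x_1),\qquad \dot x_2=x_1(28-x_3)-x_2,\qquad \dot x_3=x_1x_2-\tfrac83x_3 .
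$$

Let $F$ be the flow over any fixed observation interval. A sufficiently large ball $K$ centered at $(0,0,38)$ satisfies $F(K)\subset\operatorname{int}K$. We use three published facts.

**(L1)** The flow has an attractor whose only equilibrium is the origin. Over the attractor there is a continuous invariant splitting $E^s\oplus E^{cu}$. The line $E^s$ is uniformly contracted. The plane $E^{cu}$ contains the vector field, and its area is uniformly expanded (Tucker, 2002; Morales, Pacifico and Pujals, 2004).

**(L2)** The attractor carries a unique physical measure $\mu$, and this measure satisfies Pesin's formula (Araújo et al., 2009). Both sides of (2) are proportional to the observation interval.

**(L3)** The measure $\mu$ is the normalized suspension of an invariant measure of a Poincaré map, whose cross-sections lie away from the origin. Under that measure, the coordinate $u$ transverse to the stable leaves has a bounded density. The return time is at most $C(1+|\log\operatorname{dist}(u,S)|)$ for a finite set $S$ (Araújo et al., 2009; see also Araújo and Pacifico, 2010).

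**Theorem 3.** *Consider (1) for this $F$ and $\mu$, with $H(x)=x$ and any $\sigma>0$. Let $\mathcal R_m$ satisfy (4) with $e_m=O(m^{-b})$ for some $b>0$, and take $\beta_m=e_m^{1/10}$ for large $m$. Then*

$$
\sup_{t\ge m^{1/4}}\mathbb E\,W_1(\hat\pi_t,\pi_t)\to0 .
$$

*Moreover, there is $a>0$ such that every polynomial $\varphi$ of degree $\ell$ satisfies*

$$
\sup_{t\ge m^{1/4}}\mathbb E|\hat\pi_t(\varphi)-\pi_t(\varphi)|\le C_\varphi\,m^{-a/(\ell+1)} .
$$

The theorem covers the posterior mean and covariance, with any of the resamplers listed after (4).

## 6 Concluding remarks

For observable noise-free models that satisfy Pesin's formula, a vanishing jitter with rare restarts turns a one-step resampling guarantee into a long-time filtering guarantee. The proof needs no forgetting property of the exact filter.

Several questions remain open. Our exponents are small and deteriorate with the ambient dimension, whereas one would hope for rates governed by the dimension of the filter. The polynomial rate is proved for moments, and the Wasserstein convergence has no rate. We have not determined whether Dirichlet mixing alone can replace the jitter. Finally, (2) is sufficient and cannot be dropped, but we do not claim that it is necessary for each individual system.

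## S1 Technical details

### S1.1 Proof of Lemma 1

The matrix $\Omega_T$ is positive definite and block tridiagonal. Its diagonal blocks are $I+A_t^\top A_t$, its subdiagonal blocks are $-A_t$, and $\|\Omega_T\|\le C$. Each principal submatrix on $L$ consecutive times has the law of $\Omega_L$.

By Fischer's determinant inequality, $T\Lambda_T(\varepsilon)$ is subadditive in $T$. Hence $\Lambda(\varepsilon):=\lim_T\Lambda_T(\varepsilon)=\inf_T\Lambda_T(\varepsilon)$. Exchanging two infima gives $\Lambda(\varepsilon)\downarrow\Lambda(0)$ as $\varepsilon\downarrow0$.

We next show that $\Lambda(0)=\lambda^+(\mu)$, an identity in the spirit of Thouless (1972). The first $T$ block rows of $D$ form a triangular matrix of determinant one. Applying the matrix determinant lemma to the last block row gives

$$
\det\Omega_T=\det\sum_{k=0}^TB_kB_k^\top,\qquad B_0=I,\quad B_k=A_{T-1}\cdots A_{T-k}.
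$$

Extend $(X_t)$ to a two-sided stationary process. Without changing the law of the determinant, we may take $B_k=A_{-1}\cdots A_{-k}$.

Apply the one-sided multiplicative ergodic theorem (Ruelle, 1979) to $B_k^\top$. It gives an orthonormal basis $(u_i)$ such that $k^{-1}\log\|B_k^\top u_i\|\to\lambda_i$, where $\lambda_i=\lim_k k^{-1}\log s_i(B_k)\in[-\infty,\infty)$. Hadamard's inequality yields

$$
\det(I+B_TB_T^\top)\le\det\sum_{k=0}^TB_kB_k^\top\le\prod_{i=1}^d\sum_{k=0}^T\|B_k^\top u_i\|^2 .
$$

After taking logarithms and dividing by $2T$, both bounds tend to $\sum_i\lambda_i^+$. Since $B_k$ has the law of $DF^k(X_0)$, bounded convergence gives $\Lambda(0)=\lambda^+(\mu)$.

The bound $\omega(\varepsilon)\ge c\varepsilon$ follows from

$$
\Lambda_T'(\varepsilon)=\frac1{2T}\,\mathbb E\operatorname{tr}(\Omega_T+\varepsilon I)^{-1}\ge c,\qquad 0<\varepsilon\le1. \tag{8}
$$

Finally, $\Omega_{NT}$ differs from the direct sum of its $N$ consecutive principal blocks by a matrix of rank at most $2dN$. The two eigenvalue counting functions therefore differ by at most $2dN$. After adding $\varepsilon I$, the log determinants differ by at most $2dN\log(1+C/\varepsilon)$. Take expectations, divide by $2NT$, and let $N\to\infty$. ∎

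### S1.2 Proof of Lemma 2

We first record a standard consequence of Fano's inequality.

**Lemma S1.** *For each $\theta>0$ there is $s>0$ with the following property. If $\hat X_0,\dots,\hat X_{T-1}$ are functions of data $U$ and $\sum_t\mathbb E\|\hat X_t-X_t\|^2\le sT$, then $I(X;U)\ge T(h(\mu)-\theta)$.*

*Proof.* Choose a finite partition of $\mathbb R^d$ with $\mu$-null boundaries whose entropy rate is at least $h(\mu)-\theta/2$. The labels of $X_{0:T-1}$ have joint entropy at least $T(h(\mu)-\theta/2)$.

Averaged over $t$, the probability that $\hat X_t$ has the wrong label is at most $s^{1/2}$ plus the $\mu$-measure of the $s^{1/4}$-neighborhood of the boundaries. This tends to zero with $s$. For small $s$, Fano's inequality and concavity bound the conditional entropy of the labels given $U$ by $T\theta/2$. ∎

For $0<u\le1$, put $W=X+u\xi$, $I_T(u)=I(X;W)$ and $\mathrm{mmse}_T(u)=\mathbb E\|X-\mathbb E[X\mid W]\|^2$. The identity of Guo, Shamai and Verdú (2005) reads

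$$
I_T(r')-I_T(r)=\int_{r'}^r\frac{\mathrm{mmse}_T(u)}{u^3}\,\mathrm du,\qquad 0<r'<r. \tag{9}
$$

We bound the integrand by one regularized Newton step, as in the noise reduction method of Farmer and Sidorowich (1991).

**Step 1: an estimator of the orbit.** Define $\tilde D$ like $D$, with $DF(W_t)$ in place of $A_t$. Put $b_t=W_t-F(W_{t-1})$ for $1\le t<T$, and $b_0=b_T=0$. Taylor expansion at $W_{t-1}$ gives

$$
b=u\tilde D\xi+\rho,\qquad \mathbb E\|\rho\|^2\le C(Tu^4+u^2),
$$

where the term $u^2$ comes from the two boundary rows. Let

$$
\hat X=W-(\tilde D^\top\tilde D+uI)^{-1}\tilde D^\top b,\qquad \tilde S=u(\tilde D^\top\tilde D+uI)^{-1}.
$$

Then $\hat X-X=u\tilde S\xi-(\tilde D^\top\tilde D+uI)^{-1}\tilde D^\top\rho$. The matrix applied to $\rho$ has norm at most $1/(2\sqrt u)$, and $0\preceq\tilde S\preceq I$. Therefore

$$
\mathrm{mmse}_T(u)\le2u^2\,\mathbb E[\xi^\top\tilde S\xi]+C(Tu^3+u).
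$$

**Step 2: removing the dependence of $\tilde S$ on $\xi$.** We use the identity

$$
\xi^\top\tilde S\xi=\min_y\big\{\|\xi-\tilde D^\top y\|^2+u\|y\|^2\big\}.
$$

Insert the minimizer for $D$, namely $y=(DD^\top+uI)^{-1}D\xi$. Given $X$, this vector is centered Gaussian with covariance at most $I/(4u)$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\|(\tilde D-D)^\top y\|^2\le Cu^2\sum_t\mathbb E\big[\|\xi_t\|^2\|y_{t+1}\|^2\big]\le CTu .
$$

It follows that

$$
\mathbb E[\xi^\top\tilde S\xi]\le2u\,\mathbb E\operatorname{tr}(\Omega_T+uI)^{-1}+CTu=4Tu\Lambda_T'(u)+CTu .
$$

**Step 3: integration over scales.** Steps 1 and 2 give $\mathrm{mmse}_T(u)/u^3\le8T\Lambda_T'(u)+C(T+u^{-2})$. The sequence $I_T(r)$ is subadditive in $T$, so $\bar I(r):=\lim_TI_T(r)/T=\inf_TI_T(r)/T$. Dividing (9) by $T$ and letting $T\to\infty$ yields

$$
\bar I(r')-\bar I(r)\le8\omega(r)+Cr\le C\omega(r).
$$

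Lemma S1, applied with $\hat X=X+r'\xi$, gives $\liminf_{r'\to0}\bar I(r')\ge h(\mu)$. Since $I_T(r)/T\ge\bar I(r)$, the result follows. ∎

### S1.3 Proof of Lemma 3

Let $\gamma=\Pi_\#\mathcal N(0,I)$. For $x\in K$ we have $\beta\gamma\le J(x,\cdot)\le C\beta^{-d}\gamma$. Denote the ratio of these two constants by $\kappa=\beta^{d+1}/C$. Also set

$$
\Gamma_t=\frac{\sup_Kg_t}{\inf_Kg_t}\le\exp\{C(1+\|N_t\|)\}.
$$

Condition on all observations. Put $G_t=g_t\circ F$ and $M(z,\cdot)=J(F(z),\cdot)$. The measures $\zeta_t=\pi^\beta_tJ$ satisfy $\zeta_t=\Phi_t(\zeta_{t-1})$, where $\Phi_t(\zeta)(\psi)=\zeta(G_tM\psi)/\zeta(G_t)$.

Fix $t$, and define $V_t=1$ and $V_s=G_{s+1}MV_{s+1}$ for $s<t$. The composition $\Phi_{s,t}=\Phi_t\circ\dots\circ\Phi_{s+1}$ has the form

$$
\Phi_{s,t}(\zeta)(\psi)=\frac{\zeta(V_s\,U_{s,t}\psi)}{\zeta(V_s)} .
$$

Here $U_{s,t}$ is the product of the Markov kernels $M(z,\mathrm dz')V_i(z')/MV_i(z)$ for $s<i\le t$. Each of them dominates $\kappa$ times a probability measure that does not depend on $z$. Consequently,

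$$
\operatorname{osc}(U_{s,t}\psi)\le2(1-\kappa)^{t-s}\|\psi\|_\infty,\qquad \mathrm{TV}\big(\Phi_{s,t}(\zeta),\Phi_{s,t}(\zeta')\big)\le(1-\kappa)^{t-s}. \tag{10}
$$

The two-sided bound on $J$ also gives $\sup V_s/\inf V_s\le\Gamma_{s+1}/\kappa$.

Let $\hat\zeta_s$ be the empirical measure of the jittered particles drawn from $\hat\pi_s$. For bounded $\psi$, the function $J\psi$ has Lipschitz constant at most $\|\psi\|_\infty/\beta$. By (4) and the independence of the jitters, the conditional mean of $|(\hat\zeta_s-\hat\pi_sJ)(\psi)|$ given $\hat\pi_s$ is at most

$$
\|\psi\|_\infty\big(m^{-1/2}+e_m/\beta\big)\le2\|\psi\|_\infty e_m/\beta .
$$

Since $\hat\pi_sJ=\Phi_s(\hat\zeta_{s-1})$ for $s\ge1$ and $\hat\pi_0J=\zeta_0$,

$$
(\hat\zeta_t-\zeta_t)(\psi)=\sum_{s=0}^t\big[\Phi_{s,t}(\hat\zeta_s)-\Phi_{s,t}(\hat\pi_sJ)\big](\psi).
$$

The $s$th term is at most $|(\hat\zeta_s-\hat\pi_sJ)(\psi_s)|$ in absolute value, where

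$$
\psi_s=\frac{V_s}{\inf V_s}\Big(U_{s,t}\psi-\Phi_{s,t}(\hat\pi_sJ)(\psi)\Big).
$$

Thus

$$
\mathbb E\big[|(\hat\zeta_t-\zeta_t)(\psi)|\;\big|\;Y\big]\le\frac{4e_m\|\psi\|_\infty}{\beta\kappa}\sum_{s=0}^t\Gamma_{s+1}(1-\kappa)^{t-s}.
$$

Now take $\psi=G_{t+1}\,(\varphi\circ F-\pi^\beta_{t+1}(\varphi))/\inf G_{t+1}$. Then $\zeta_t(\psi)=0$, $\|\psi\|_\infty\le2\Gamma_{t+1}\|\varphi\|_\infty$, and $|\hat\pi_{t+1}(\varphi)-\pi^\beta_{t+1}(\varphi)|\le|\hat\zeta_t(\psi)|$. Since $\sup_s\mathbb E\Gamma_s^2\le C$, the expected error is at most $C\|\varphi\|_\infty e_m/(\beta\kappa^2)$. ∎

### S1.4 Proof of Theorem 1

Write $\bar F=F\circ\Pi$. Let $Q$ be the law of the following model on $\mathbb R^d$:

$$
Z_0\sim\int j(x,\cdot)\,\hat\pi_0(\mathrm dx),\qquad Z_t\sim j(\bar F(Z_{t-1}),\cdot),\qquad Y_t\sim\mathcal N\big(H(\bar F(Z_{t-1})),\sigma^2I\big).
$$

Its forecast densities are the $q_t$. If $P$ denotes the law of (1), the chain rule gives

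$$
\sum_{t=1}^TR_t=\mathrm{KL}(P_{Y_{1:T}}\|Q_{Y_{1:T}}).
$$

**Step 1: an auxiliary path.** Put $\varepsilon=\sqrt\beta$ and $X=X_{0:T-1}$. Enlarge $P$ by setting

$$
Z=X+\beta v,\qquad v\mid X\sim\mathcal N\big(0,(\Omega_T+\varepsilon I)^{-1}\big),
$$

with $v$ conditionally independent of $Y$ given $X$. Then $\mathbb E\|v_t\|^2\le d/\varepsilon$ and $\mathbb E\|v_t\|^4\le C/\varepsilon^2$. Data processing and convexity give

$$
\begin{aligned}
\sum_{t=1}^TR_t&\le\mathrm{KL}(P_Z\|Q_Z)+\mathbb E\,\mathrm{KL}(P_{Y|X}\|Q_{Y|Z})\\
&\le\mathbb E\,\mathrm{KL}(P_{Z|X}\|Q_Z)-I(X;Z)+CT\beta^2/\varepsilon .
\end{aligned} \tag{11}
$$

The last line uses the Lipschitz continuity of $H\circ\bar F$.

**Step 2: the cost of following one orbit.** The support of $\mu$ lies in $F(K)$, at positive distance from the boundary of $K$. Hence

$$
\|\bar F(x+w)-F(x)-DF(x)w\|\le C\|w\|^2\qquad\text{for }x\in\operatorname{supp}\mu,\ w\in\mathbb R^d .
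$$

For small $w$ this is Taylor's theorem, and for the remaining $w$ it follows from Lipschitz continuity. For $1\le t<T$ we obtain

$$
\beta^{-1}\big(Z_t-\bar F(Z_{t-1})\big)=(Dv)_t+\rho_t,\qquad \mathbb E\|\rho_t\|^2\le C\beta^2/\varepsilon^2 .
$$

Moreover, $\mathbb E\|Dv\|^2=\mathbb E\operatorname{tr}\{\Omega_T(\Omega_T+\varepsilon I)^{-1}\}\le Td$. By Minkowski's inequality,

$$
\frac1{2\beta^2}\sum_{t=1}^{T-1}\mathbb E\|Z_t-\bar F(Z_{t-1})\|^2\le\frac{Td}2+\frac{CT\beta}\varepsilon .
$$

The density of $Q_Z$ is at least

$$
\beta\,\mathsf n_1(z_0)\prod_{t=1}^{T-1}(1-\beta)\,\mathsf n_\beta\big(z_t-\bar F(z_{t-1})\big),
$$

while the differential entropy of $P_{Z|X}$ is $\frac{Td}2\log(2\pi e\beta^2)-\frac12\log\det(\Omega_T+\varepsilon I)$. In the relative entropy, the terms $Td/2$ cancel. The Gaussian normalizing constants also cancel, except at time $0$. Since $\mathbb E\|Z_0\|^2\le C$, this leaves

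$$
\mathbb E\,\mathrm{KL}(P_{Z|X}\|Q_Z)\le T\Lambda_T(\varepsilon)+CT\beta/\varepsilon+C\log(1/\beta). \tag{12}
$$

**Step 3: the gain from averaging over orbits.** Let $W=X+\varepsilon\xi$, with $\xi$ standard Gaussian and independent of everything else. Then

$$
I(X;W\mid Z)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(X,\varepsilon^2I)\,\|\,\mathcal N(Z,\varepsilon^2I)\big)\le\frac{Td\beta^2}{2\varepsilon^3}.
$$

Since $I(X;W)\le I(X;Z)+I(X;W\mid Z)$, Lemma 2 yields

$$
I(X;Z)\ge T\big(h(\mu)-C\omega(\varepsilon)-C\beta^2/\varepsilon^3\big). \tag{13}
$$

We have $\beta/\varepsilon=\beta^2/\varepsilon^3=\varepsilon\le C\omega(\varepsilon)$. Substituting (12) and (13) into (11) and applying Lemma 1 proves (5).

**Step 4: individual times.** Write $R_t=a_t-b_t$, where

$$
a_t=-\mathbb E\log\zeta_{t-1}(G_t),\qquad b_t=-\mathbb E\log p_t(Y_t).
$$

By stationarity, the conditional entropies $b_t$ decrease to a limit. This limit is finite because it is at least the entropy of the noise.

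In $a_{s+t}$, replace $\zeta_{s+t-1}=\Phi_{s,s+t-1}(\zeta_s)$ by $\Phi_{s,s+t-1}(\zeta_0)$. By stationarity, the resulting expectation is $a_t$. Using (10) and $|\log\zeta(G_t)-\log\zeta'(G_t)|\le\Gamma_t\,\mathrm{TV}(\zeta,\zeta')$, we get

$$
|a_{s+t}-a_t|\le C(1-\kappa)^{t-1}\qquad\text{for all }s\ge0 .
$$

Hence $R_t$ has a limit $R_\infty$, and $R_t\le R_\infty+C(1-\kappa)^{t-1}$. Letting $T\to\infty$ in (5) bounds $R_\infty$. For $t\ge\beta^{-d-2}$, the remaining term is at most $Ce^{-c/\beta}\le C\omega(\sqrt\beta)$. This proves (6). ∎

### S1.5 Proof of Theorem 2

Write $\beta=\beta_m$. We have $\beta^{-d-2}\le e_m^{-1/2}\le m^{1/4}$, so (2) and (6) give

$$
R_t\le\bar R:=C\omega(\sqrt\beta)\qquad\text{for }t\ge m^{1/4}.
$$

By Lemma 3, replacing $\hat\pi_t$ by $\pi^\beta_t$ changes the expected error of a bounded test function by $O(\beta)$. It therefore suffices to compare $\pi^\beta_t$ with $\pi_t$.

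**Part (a).** Let $\|\theta\|\le1$. Completing the square gives

$$
\pi_t(e^{\theta\cdot H})=e^{\theta\cdot Y_t+\sigma^2\|\theta\|^2/2}\,\frac{p_t(Y_t+\sigma^2\theta)}{p_t(Y_t)} .
$$

The same formula holds for $\pi^\beta_t$ with $q_t$, and both posterior expectations are bounded by $C$. Given the past, $Y_t$ has density $p_t$. Hence

$$
\mathbb E\big|(\pi^\beta_t-\pi_t)(e^{\theta\cdot H})\big|\le C\,\mathbb E\int e^{\|y\|}|p_t-q_t|\,\mathrm dy\le C\,\mathbb E\|p_t-q_t\|_{L^1}^{1/2}\le CR_t^{1/4}.
$$

The last two steps use the Cauchy–Schwarz inequality, the Gaussian tails of $p_t$ and $q_t$, and Pinsker's inequality.

Let $u^\alpha$ be a monomial of degree at most $\ell$, where $\ell\ge1$, and let $0<s\le1/\ell$. Uniformly on $H(K)$,

$$
u^\alpha=\prod_i\Big(\frac{e^{su_i}-1}s\Big)^{\alpha_i}+O(s).
$$

The product is a combination of exponentials with $\|\theta\|\le1$, whose coefficients have total absolute value at most $(2/s)^\ell$. The expected error for the monomial is thus $O(s+s^{-\ell}\bar R^{1/4})$. Choose $s=\bar R^{1/(4\ell+4)}$. If this exceeds $1/\ell$, the claimed bound is trivial.

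**Part (b).** We adapt the observability argument of van Handel (2009a). Fix $k$, and let $\Psi_k(x)=(H(x),\dots,H(F^{k-1}x))$. For a probability measure $\eta$ on $K$, let $\mathcal O_k\eta$ be the law of $\Psi_k(x)+\sigma N$ with $x\sim\eta$ and $N$ standard Gaussian.

Given $Y_{1:t-1}$, the block $Y_{t:t+k-1}$ has law $\mathcal O_k\eta_t$ under $P$. Under $Q$, its law is within $C_k\beta$ of $\mathcal O_k\eta^\beta_t$ in total variation, because $k$ jittered steps displace an orbit by at most $C_k\beta$ in mean. The chain rule and Pinsker's inequality give

$$
\mathbb E\,\mathrm{TV}(\mathcal O_k\eta_t,\mathcal O_k\eta^\beta_t)\le\Big(\sum_{i=0}^{k-1}R_{t+i}\Big)^{1/2}+C_k\beta. \tag{14}
$$

For continuous $\varphi$ on $K$, define

$$
\varphi_k^+(x)=\max_{x'\in K}\big\{\varphi(x')-k\|\Psi_k(x')-\Psi_k(x)\|\big\},\qquad \varphi_k^-=-(-\varphi)_k^+ .
$$

These are continuous functions of $\Psi_k(x)$, bounded by $\|\varphi\|_\infty$, with $\varphi_k^-\le\varphi\le\varphi_k^+$. A maximizer $x'$ satisfies $\|\Psi_k(x')-\Psi_k(x)\|\le2\|\varphi\|_\infty/k$. Compactness and observability then imply that $\varphi_k^\pm\to\varphi$ at $\mu$-almost every point. Furthermore,

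$$
|(\eta^\beta_t-\eta_t)(\varphi)|\le\sum_\pm|(\eta^\beta_t-\eta_t)(\varphi_k^\pm)|+\eta_t(\varphi_k^+-\varphi_k^-). \tag{15}
$$

The last term has mean $\mu(\varphi_k^+-\varphi_k^-)$, which is small for large $k$.

For fixed $k$, approximate $\varphi_k^\pm$ uniformly by trigonometric polynomials in $\Psi_k$. Each such polynomial equals $\mathbb Ef(\Psi_k(x)+\sigma N)$ for a bounded trigonometric polynomial $f$. By (14), the means of the first two terms in (15) tend to zero, uniformly over $t\ge m^{1/4}$.

Modulo constants, the 1-Lipschitz functions on $K$ form a compact subset of $C(K)$. A finite net therefore gives $\sup_{t\ge m^{1/4}}\mathbb E\,W_1(\eta^\beta_t,\eta_t)\to0$. Bayes' formula yields

$$
W_1(\pi^\beta_t,\pi_t)\le e^{C(1+\|N_t\|)}\,W_1(\eta^\beta_t,\eta_t), \tag{16}
$$

and $N_t$ is independent of both predictors. Lemma 3 and the same finite net complete the proof of (b).

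For the averaged statements, use (5) in place of (6), together with Jensen's inequality. When $T\ge1/\beta$, the last term of (5) is at most $C\omega(\sqrt\beta)$. ∎

### S1.6 Proof of Corollary 1

Let $P_x$ be the law of the entire observation sequence when $X_0=x$. If $\sum_t\|F^tx-F^tx'\|^2<\infty$, then $P_x$ and $P_{x'}$ are equivalent by the Cameron–Martin theorem. Given a $P_\mu$-null event $E$, apply the hypothesis to $G=\{x:P_x(E)=0\}$. This shows that $P_\nu\ll P_\mu$ for the observations.

Consequently, uniformly bounded nonnegative functions of the observations with small $P_\mu$-mean also have small $P_\nu$-mean. Theorem 2(b) then gives $\sup_{t\ge m^{1/4}}\mathbb E_\nu W_1(\hat\pi_t,\pi_t)\to0$.

By Blackwell and Dubins (1962), the conditional laws of the future observations under $P_\nu$ and $P_\mu$ merge in total variation, $P_\nu$-almost surely. Use this in place of (14), with the predictor for $\nu$ in place of $\eta^\beta_t$. The last term of (15) still has small mean, by absolute continuity. Hence (15) and (16) give $\mathbb E_\nu W_1(\pi^\nu_t,\pi_t)\to0$ as $t\to\infty$. ∎

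### S1.7 Proof of Proposition 1

Cut $\{0,\dots,T-1\}$ into blocks of length $L$ and one remainder. Deleting the rows of $D$ that are not internal to a complete block can only decrease $D^\top D$.

On a block where the hypothesis holds, the map (7) is onto and all its nonzero singular values are at least $L^{-k}$. That block contributes at most $d$ eigenvalues below $L^{-2k}$. Any other block contributes at most $dL$. The expected number of eigenvalues of $\Omega_T$ below $L^{-2k}$ is therefore at most $CT/L+dL$. By (8),

$$
2u\Lambda_T'(u)\le C/L+dL/T+duL^{2k}.
$$

Choose $L=1+\lceil u^{-1/(2k+1)}\rceil$ and integrate $\Lambda_T'$ over $[\varepsilon',\varepsilon]$. Letting $T\to\infty$ gives $\omega(\varepsilon)-\omega(\varepsilon')\le C\varepsilon^{1/(2k+1)}$. Now let $\varepsilon'\to0$ and use Lemma 1. ∎

### S1.8 Proof of Proposition 2

**Part (a).** At each step after the first, all offspring choose the same parent with conditional probability at least $m^{-m}$. Once this happens, the particles coincide forever. Thus $\hat\pi_t$ is a point mass with probability tending to one.

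Let $\bar x_t$ be the mean of $\pi_t$, and let $s_t=\mathbb E\|X_t-\bar x_t\|^2$. By stationarity, $s_t$ is nonincreasing. Every point mass in $K$ is at $W_1$-distance at least $\pi_t(\|\cdot-\bar x_t\|^2)/\operatorname{diam}K$ from $\pi_t$. It thus suffices to show that $\lim_ts_t>0$.

Suppose that $s_t\to0$. Lemma S1 gives $\liminf_TI(X_{1:T};Y_{1:T})/T\ge h(\mu)>0$. On the other hand,

$$
I(X_{1:T};Y_t\mid Y_{1:t-1})\le\frac{\mathbb E\|H(X_t)-H(F(\bar x_{t-1}))\|^2}{2\sigma^2}\le Cs_{t-1}\to0 .
$$

Summing over $t$ gives a contradiction.

**Part (b).** Put $A=e^\lambda$ and take

$$
K=[-A,A],\qquad F(x)=A\int_0^xe^{-z^2}\,\mathrm dz,\qquad H(x)=x,\qquad \mu=\delta_0 .
$$

Then $h(\mu)=0$ and $\lambda^+(\mu)=\lambda$. In this part, unsubscripted constants depend only on $\lambda$.

Let $f(y)=\lambda-y^2/\sigma$, so that $\mathbb E_Pf(Y_t)=\lambda-\sigma$. For $\sigma\le1/2$,

$$
w(x):=\mathbb Ee^{f(x+\sigma N)}\le Ae^{-x^2/(2\sigma)} .
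$$

Since $|F(z)|\ge c|z|$ on $K$, for small $\sigma$ we have $w\circ F\le F'$ on $K$. We also have $\theta:=w(F(\pm A))\le Ae^{-c/\sigma}\le1$.

Let $\rho_0$ be the $Q$-density of $Z_0$, and set

$$
\rho_t(z')=\int\rho_{t-1}(z)\,w(\bar F(z))\,j(\bar F(z),z')\,\mathrm dz .
$$

Then $\int\rho_T=\mathbb E_Q\exp\sum_{t\le T}f(Y_t)$. Write $a_t=\sup_K\rho_t$ and $b_t=\int_{K^c}\rho_t$. The jitter density satisfies $j\le1/\beta$ and $\int_{F(K)}j(x,z')\,\mathrm dx\le1+C\beta$. It also satisfies $\int_{K^c}j(x,z')\,\mathrm dz'\le C\beta$ for $x\in F(K)$. The substitution $x=F(z)$ on $K$ now gives

$$
a_t\le(1+C\beta)a_{t-1}+\theta b_{t-1}/\beta,\qquad b_t\le C\beta(a_{t-1}+\theta b_{t-1}).
$$

So $a_t+\sqrt\theta\,b_t/\beta$ grows by a factor of at most $1+C\beta+C\sqrt\theta$ per step. The variational formula for relative entropy yields

$$
R_\infty\ge\lambda-\sigma-C\beta-C\sqrt\theta\ge\lambda-2\sigma-C\beta
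$$

for small $\sigma$. We also require $2\sigma<\lambda$.

Finally, convexity gives $R_t\le\mathbb E\,\eta^\beta_t(x^2)/(2\sigma^2)\le C_\sigma\big(\mathbb E\,\pi^\beta_{t-1}(|x|)+\beta\big)$. By Lemma 3, $\mathbb E\,W_1(\hat\pi_t,\delta_0)=\mathbb E\,\hat\pi_t(|x|)$ stays bounded away from zero in the long run, uniformly over large $m$. ∎

### S1.9 Proof of Theorem 3

The model is observable and (L2) gives (2), so Theorem 2 applies with $2d+4=10$. It remains to verify the hypothesis of Proposition 1.

**Step 1: visits near the equilibrium.** By (L3), the return time has an exponential tail. The vector field $V$ satisfies $\|V(x)\|\le C\|x\|$ on $K$. An orbit therefore needs time at least $c\log(1/r)-C$ to travel from a cross-section into $\{\|x\|\le r\}$. The suspension formula gives $\mu(\|x\|\le r)\le Cr^\chi$ for some $\chi>0$.

Take $r=L^{-2/\chi}$. With probability at least $1-C/L$, we have $\|X_t\|\ge r$ for all $0\le t<L$. The origin is a nondegenerate equilibrium and is the only one in the attractor, so $\|V(X_t)\|\ge cr$ at these times.

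**Step 2: the backward dynamics on $E^{cu}$.** Use orthonormal frames of $E^{cu}$ whose first vector is $V/\|V\|$. In these frames,

$$
A_t|_{E^{cu}}=\begin{pmatrix}\alpha_t&*\\0&\gamma_t\end{pmatrix},\qquad \alpha_t=\frac{\|V(X_{t+1})\|}{\|V(X_t)\|},
$$

and these matrices and their inverses are uniformly bounded.

Over any subinterval of the block, the product of the $\alpha_t$ telescopes and lies in $[cr,C/r]$. Area expansion gives $|\prod\alpha_t\gamma_t|\ge c$, and hence $|\prod\gamma_t|^{-1}\le C/r$.

The inverse of a product of consecutive matrices is upper triangular. Its diagonal entries are at most $C/r$ in absolute value. Its off-diagonal entry is a sum of at most $L$ terms, each bounded by $C/r^2$. Its norm is therefore at most $CL/r^2$.

**Step 3: solving (7).** The projections onto $E^s$ and $E^{cu}$ are uniformly bounded. Solve the stable component forward from zero at time $0$, and the $E^{cu}$ component backward from zero at time $L-1$. This gives

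$$
\|v\|\le CL^2r^{-2}\|w\|=CL^{2+4/\chi}\|w\| .
$$

The hypothesis of Proposition 1 thus holds for some $k$, and $\omega(\varepsilon)\le C\varepsilon^{1/(2k+1)}$. Theorem 2(a) with $\beta_m=e_m^{1/10}$ gives the stated rate, with $a=b/\{80(2k+1)\}$. ∎
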